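# A Short Proof of the Generalization Bound for Non-stationary β-Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the Rademacher complexity bound of Kuznetsov and Mohri for non-stationary β-mixing processes. Known proofs combine a reduction to independent blocks, McDiarmid's inequality and the symmetrization inequality. We replace all three by one telescoping sum, which needs only convexity and Hoeffding's lemma for a single random variable. The published statement has an incorrect constant, as we show with four coin tosses. Our bound implies the corrected statement, is at least as tight in every term, and has an optimal constant in its deviation term. A small change in the proof also weakens the requirement on the mixing rate.

**Keywords** Generalization bounds · time series · mixing · non-stationary processes · Rademacher complexity · potential functions

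## 1 Introduction

In time series prediction, a learner observes $Z_1,\ldots,Z_T$, a stretch of a process $\{Z_t\}_{t=-\infty}^{\infty}$ with values in $\mathcal Z=\mathcal X\times\mathcal Y$. It then picks from a set $H$ a hypothesis $h\colon\mathcal X\to\mathcal Y$ to be used at time $T+s$. Let $\ell(h,z)\in[0,M]$ be the loss of $h$ on $z$. The goal is a small *averaged* generalization error $\bar{\mathcal L}_{T+s}(h)$, where
$$\bar{\mathcal L}_t(h)=\mathbb E[\ell(h,Z_t)].$$
As usual, suprema over $H$ are taken to be measurable, which is automatic when $H$ is countable.

Two things separate this problem from the i.i.d. one. The first is dependence. Write $\mathbf Z_a^b=(Z_a,\ldots,Z_b)$ and $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. The β-mixing coefficients are
$$\beta(a)=\sup_t\big\|\mathrm{Law}(\mathbf Z_{-\infty}^t,\mathbf Z_{t+a}^\infty)-\mathrm{Law}(\mathbf Z_{-\infty}^t)\otimes\mathrm{Law}(\mathbf Z_{t+a}^\infty)\big\|_{\rm TV},\tag{1}$$
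and they are non-increasing in $a$. The second is drift, measured by the *discrepancy*
$$\bar d(t_1,t_2)=\sup_{h\in H}|\bar{\mathcal L}_{t_1}(h)-\bar{\mathcal L}_{t_2}(h)|.$$

For stationary β-mixing processes, Yu (1994) obtained VC-dimension bounds, Meir (2000) covering number bounds, and Mohri and Rostamizadeh (2009) Rademacher complexity bounds. Mohri and Muñoz Medina (2012) used discrepancy to treat independent data with drift. Kuznetsov and Mohri (2017) handled dependence and drift together. Their main result, Theorem 1 of that paper, is our subject.

To state it, cut the sample into $2m$ consecutive blocks $\mathbf Z(1),\ldots,\mathbf Z(2m)$ of sizes $a_1,\ldots,a_{2m}\ge1$, following Bernstein (1927). Let $I_o$ be the set of times in the odd blocks and let $\mathbf a^o=(a_1,a_3,\ldots,a_{2m-1})$. Let $\widetilde{\mathbf Z}(i)$ be mutually independent copies of the blocks, and let $l(h,\cdot)$ be the total loss of $h$ on a block. With independent uniform signs $\sigma_k$, define
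$$\mathfrak R^o=\frac1{|I_o|}\,\mathbb E\Big[\sup_{h\in H}\sum_{k=1}^m\sigma_k\,l\big(h,\widetilde{\mathbf Z}(2k-1)\big)\Big],\qquad \Delta^o=\frac1{|I_o|}\sum_{t\in I_o}\bar d(t,T+s).$$
Define $I_e,\mathbf a^e,\mathfrak R^e,\Delta^e$ likewise from the even blocks. The theorem says that if $\delta'=\delta-\sum_{i=2}^{2m-1}\beta(a_i)>0$, then with probability at least $1-\delta$, every $h\in H$ satisfies
$$\bar{\mathcal L}_{T+s}(h)\le\frac1T\sum_{t=1}^T\ell(h,Z_t)+2\max(\mathfrak R^o,\mathfrak R^e)+\max(\Delta^o,\Delta^e)+M\kappa\sqrt{\frac{\log(2/\delta')}2}.\tag{2}$$

The value of $\kappa$ needs a correction.¹ The printed value and the value that the published argument supports are, respectively,
$$\kappa_0=\frac{\max(\|\mathbf a^o\|_2,\|\mathbf a^e\|_2)}T,\qquad \kappa_1=\max\Big(\frac{\|\mathbf a^o\|_2}{|I_o|},\frac{\|\mathbf a^e\|_2}{|I_e|}\Big).$$
With $\kappa_0$ the statement is false (Section 4), so we do not prove it literally as printed. We prove it, for all block sizes and under the same assumptions, with
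$$\kappa_*=\frac{\|\mathbf a^o\|_2+\|\mathbf a^e\|_2}T\le\min(\kappa_1,2\kappa_0).$$

The proofs of bounds of the form (2) that we know rest on three separate theorems.

1. The blocks are replaced by independent ones. This uses the inductive lemma of Yu (1994), which goes back to Volkonskii and Rozanov (1959) and Eberlein (1984). Alternatively it uses the coupling of Berbee (1979), as in recent work on non-stationary learning (Brock and Nagler, 2026).
2. The supremum is concentrated around its mean by the martingale inequality of McDiarmid (1989).
3. The mean is bounded by symmetrization with a ghost sample (see Giné and Zinn, 1984).

Our proof neither invokes these theorems nor proves them along the way. It has no coupling, conditional law or ghost sample, and its only auxiliary variables are those in the definitions of $\mathfrak R^o$ and $\mathfrak R^e$.

Two observations make this possible. First, an exponential capped at 1 is controlled by total variation, and since the cap is concave, exponential moment bounds still apply to it. There is thus no need to remove the dependence beforehand. Second, symmetrizing a single block is just midpoint convexity.

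The ingredients have clear precedents. Our functional (5) joins an observed past to a symmetrized future. It is modeled on the relaxations and random playouts of Rakhlin et al (2012), which build on the step-by-step symmetrization of Rakhlin et al (2010). Replacing one variable at a time is the method of Lindeberg (1922), and iterating Hoeffding's lemma is also how McDiarmid's inequality is proved. Combining sub-samples through the convexity of the exponential is due to Hoeffding (1963) and Janson (2004). Our contribution is the capped potential that lets one step do all the work.

Section 2 analyzes this potential and Section 3 deduces the bound. These two sections contain the whole proof. Section 4 examines the constant, and Section 5 treats slow mixing. Appendix A comments on the separate, path-dependent bound of Kuznetsov and Mohri (2017).

¹ Two smaller points. The printed definition of $\delta'$ sums to $m-1$, a misprint for the $2m-1$ in the theorem's hypothesis and lemmas. That paper also remarks that a coefficient involving only one future observation would suffice. Its proof needs the law of a whole block, as does ours, so we use its definition (1).

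## 2 Dependent Blocks and a Capped Potential

We need two elementary facts. If $f$ takes values in $[0,1]$, then
$$\mathbb E_P[f]-\mathbb E_Q[f]=\int_0^1\big(P(f>x)-Q(f>x)\big)\,dx\le\|P-Q\|_{\rm TV}.\tag{3}$$
If $\xi$ takes values in an interval of length $c$, then (Hoeffding, 1963)
$$\log\mathbb E[e^{\lambda\xi}]\le\lambda\,\mathbb E[\xi]+\lambda^2c^2/8.\tag{4}$$
Indeed, the left side has value $0$ and slope $\mathbb E[\xi]$ at $\lambda=0$. Its second derivative is the variance of $\xi$ under a tilted law, which is at most $c^2/4$.

Let $W_1,\ldots,W_m$ be arbitrary random variables. Let $\widetilde W_k$ be a copy of $W_k$ and $\sigma_k$ a uniform sign, all independent of each other and of $(W_1,\ldots,W_m)$. Set
$$b_k=\big\|\mathrm{Law}(W_1,\ldots,W_{k-1},W_k)-\mathrm{Law}(W_1,\ldots,W_{k-1},\widetilde W_k)\big\|_{\rm TV}.$$
Given losses $l_k(h,w)\in[0,c_k]$ with $c_k>0$, define the following functions on $H$:
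$$g_k=l_k(\cdot,W_k),\qquad \tilde g_k=l_k(\cdot,\widetilde W_k),\qquad \mu_k=\mathbb E[\tilde g_k],\qquad S_k=\sum_{i\le k}(\mu_i-g_i).$$
For a fixed bounded function $v\colon H\to\mathbb R$, let
$$F_k(v)=\mathbb E\Big[\sup_{h\in H}\Big(v(h)+2\sum_{i>k}\sigma_i\tilde g_i(h)\Big)\Big].\tag{5}$$
Thus $F_m(v)=\sup_hv(h)$, while $F_0(0)$ is twice the unnormalized Rademacher complexity. The deterministic map $F_k$ inherits three properties from the supremum: it is convex, it is 1-Lipschitz for the sup norm, and $F_k(\mathbb E[V])\le\mathbb E[F_k(V)]$ for a random function $V$.

**Lemma 1** *For any bounded $v$, any $\lambda>0$ and any $1\le k\le m$,*
$$\mathbb E\big[e^{\lambda F_k(v+\mu_k-\tilde g_k)}\big]\le e^{\lambda F_{k-1}(v)+\lambda^2c_k^2/8}.$$

*Proof* Let $\xi=F_k(v+\mu_k-\tilde g_k)$. The argument of $F_k$ is the midpoint of $v+2\mu_k$ and $v-2\tilde g_k$, so
$$\begin{aligned}\mathbb E[\xi]&\le\tfrac12F_k(v+2\mu_k)+\tfrac12\mathbb E[F_k(v-2\tilde g_k)]\\&\le\tfrac12\mathbb E[F_k(v+2\tilde g_k)]+\tfrac12\mathbb E[F_k(v-2\tilde g_k)]=F_{k-1}(v).\end{aligned}$$
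Any two values of $\tilde g_k$ are within $c_k$ in sup norm, so any two values of $\xi$ are within $c_k$. Now apply (4). □

**Proposition 1** *Let $D=\big(\sup_hS_m(h)-F_0(0)\big)/\|\mathbf c\|_2$, where $\mathbf c=(c_1,\ldots,c_m)$. For any $p,u>0$,*
$$\mathbb E\big[\min\{1,\,p\,e^{4u(D-u)}\}\big]\le p\,e^{-2u^2}+\sum_{k=1}^mb_k.$$

*Proof* Put $\lambda=4u/\|\mathbf c\|_2$ and define the potential
$$G_k(v)=\min\Big\{1,\ p\exp\Big(\lambda\big(F_k(v)-F_0(0)\big)-4u^2+\frac{\lambda^2}8\sum_{i>k}c_i^2\Big)\Big\}.$$
The left side of the claim is $\mathbb E[G_m(S_m)]$, and $G_0(S_0)=G_0(0)\le p\,e^{-2u^2}$. For each $k$,
$$\mathbb E[G_k(S_k)]\le\mathbb E[G_k(S_{k-1}+\mu_k-\tilde g_k)]+b_k\le\mathbb E[G_{k-1}(S_{k-1})]+b_k.\tag{6}$$
The first inequality replaces $W_k$ by $\widetilde W_k$ in a $[0,1]$-valued function of $W_1,\ldots,W_k$, so it follows from (3). For the second, fix $W_1,\ldots,W_{k-1}$ and integrate over the independent variable $\widetilde W_k$, using $\mathbb E[\min\{1,Y\}]\le\min\{1,\mathbb E[Y]\}$ and Lemma 1 with $v=S_{k-1}$. Summing (6) over $k$ gives the claim. □

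## 3 Learning Bound for the Averaged Error

It remains to apply Proposition 1 to the odd and to the even blocks. Let
$$B=\sum_{i=2}^{2m-1}\beta(a_i+1),\qquad \bar{\mathfrak R}=\frac{|I_o|\mathfrak R^o+|I_e|\mathfrak R^e}T,\qquad \bar\Delta=\sup_{h\in H}\Big(\bar{\mathcal L}_{T+s}(h)-\frac1T\sum_{t=1}^T\bar{\mathcal L}_t(h)\Big).$$

**Theorem 1** *Let the loss take values in $[0,M]$, and let $a_1,\ldots,a_{2m}$ be positive integers with sum $T$. For any $u>0$, with probability at least $1-e^{-2u^2}-B$, every $h\in H$ satisfies*
$$\bar{\mathcal L}_{T+s}(h)\le\frac1T\sum_{t=1}^T\ell(h,Z_t)+2\bar{\mathfrak R}+\bar\Delta+M\kappa_*u.\tag{7}$$

*Proof* First take $W_k=\mathbf Z(2k-1)$ and $l_k=l$, so that $\mathbf c=M\mathbf a^o$ and $F_0(0)=2|I_o|\mathfrak R^o$. Here $b_1=0$. For $k\ge2$, the block $W_k$ starts $a_{2k-2}+1$ steps after $W_{k-1}$ ends, so $b_k\le\beta(a_{2k-2}+1)$ by (1). The even blocks likewise give $b_1=0$ and $b_k\le\beta(a_{2k-1}+1)$. Together these coefficients sum to at most $B$.

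Let $D_o,D_e$ be the two resulting variables $D$. Set $p_j=\|\mathbf a^j\|_2/(T\kappa_*)$ for $j\in\{o,e\}$, so that $p_o+p_e=1$. By the definition of $D$, every $h$ satisfies
$$\frac1T\sum_{t=1}^T\big(\bar{\mathcal L}_t(h)-\ell(h,Z_t)\big)\le2\bar{\mathfrak R}+M\kappa_*(p_oD_o+p_eD_e).$$
If (7) fails for some $h$, then $p_oD_o+p_eD_e>u$. Since $e^x\ge1+x$, this gives $\sum_jp_je^{4u(D_j-u)}\ge1$, and hence
$$\sum_{j\in\{o,e\}}\min\{1,\,p_je^{4u(D_j-u)}\}\ge1.$$
By Proposition 1, the left side has expectation at most $e^{-2u^2}+B$. Markov's inequality finishes the proof. □

The theorem of Kuznetsov and Mohri follows by weakening each term.

**Corollary 1** *If $\sum_{i=2}^{2m-1}\beta(a_i)<\delta<1$, then with probability at least $1-\delta$, inequality (2) holds for all $h\in H$ with $\kappa=\kappa_*$. It therefore also holds with $\kappa=\kappa_1$ and with $\kappa=2\kappa_0$.*

*Proof* Take $u=\sqrt{\log(1/\delta')/2}$. Then $e^{-2u^2}+B\le\delta$, because $\beta$ is non-increasing. Averages with weights $|I_o|/T$ and $|I_e|/T$ are at most the corresponding maxima. This gives $\bar{\mathfrak R}\le\max(\mathfrak R^o,\mathfrak R^e)$, $\kappa_*\le\kappa_1$, and
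$$\bar\Delta\le\frac1T\sum_{t=1}^T\bar d(t,T+s)\le\max(\Delta^o,\Delta^e).\qquad\square$$

The proof in fact gives $\log(1/\delta')$ in place of $\log(2/\delta')$. For blocks of equal size, $\kappa_*=\kappa_1=1/\sqrt m$. The last term of (2) is then $M\sqrt{\log(2/\delta')/(2m)}$, as in the stationary bound of Mohri and Rostamizadeh (2009).

## 4 Lower Bounds for the Deviation Term

Here we show that the printed constant has to be changed and that the one in Theorem 1 cannot be lowered. In both examples, $Z_t=(X_t,Y_t)$ with $X_t$ constant and $Y_t$ a fair bit. The set $H$ contains only $h\equiv0$, and the loss is the zero-one loss. Thus $\ell(h,Z_t)=Y_t$, $M=1$ and $\bar{\mathcal L}_t(h)=\frac12$, and all complexities and discrepancies vanish.

**Proposition 2** *Statement (2) is false with $\kappa=\kappa_0$, even for i.i.d. data.*

*Proof* Let the bits be independent, and take $T=4$, all $a_i=1$, and $\delta=\delta'=1/20$. Then $\kappa_0=\sqrt2/4$, and (2) reads
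$$\frac12\le\frac14\sum_{t=1}^4Y_t+\frac{\sqrt{\log40}}4.$$
Since $\log40<4$, this fails when all four bits are $0$. That event has probability $1/16>\delta$. □

The error comes from a change of normalization. Lemmas 3 and 5 of Kuznetsov and Mohri (2017) average the odd blocks over $|I_o|$ points, so changing block $i$ can move the supremum by $a_iM/|I_o|$. Their Lemma 4 uses $a_iM/T$ instead. Repairing that step turns $\kappa_0$ into $\kappa_1$.

**Proposition 3** *Theorem 1 becomes false if the last term of (7) is multiplied by any constant $\theta\in(0,1)$.*

*Proof* Let $Y_{2k-1}=Y_{2k}$, independently over $k$, and take all $a_i=1$. Then $\beta(2)=0$, so $B=0$, and $\kappa_*=1/\sqrt m$. The empirical error is a mean of $m$ independent fair bits. By the central limit theorem, the failure probability tends to $\mathbb P(N>2\theta u)$ as $m\to\infty$, where $N$ is standard normal. This limit is $e^{-(2\theta^2+o(1))u^2}$ as $u\to\infty$, which exceeds $e^{-2u^2}$ for large $u$. □

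## 5 Slowly Mixing Processes

With blocks of equal size $a$, statement (2) is informative only if $m\beta(a)$ is small. Since one block moves the potential very little, our proof shows that it is enough for $\sqrt m\,\beta(a)$ to be small.

**Theorem 2** *In the setting of Theorem 1, suppose that all $a_i=a$. Then (7) holds for all $h\in H$ with probability at least $1-e^{-2u^2}-8u\sqrt m\,\beta(a+1)$.*

*Proof* Both $F_k$ and $x\mapsto\min\{1,pe^x\}$ are non-decreasing and 1-Lipschitz. Hence
$$0\le G_k(S_{k-1}+\mu_k-g_k)-G_k(S_{k-1}+\mu_k-c_k)\le\lambda c_k=4u/\sqrt m.$$
The subtracted term does not involve $W_k$. Applying (3) to this difference divided by $\lambda c_k$ therefore improves $b_k$ to $4ub_k/\sqrt m$ in (6). The rest of the proof is unchanged, and $4uB/\sqrt m\le8u\sqrt m\,\beta(a+1)$. □

For example, suppose that $\beta(a)=O(a^{-r})$ and fix the confidence level. Statement (2) calls for $a$ of order $T^{1/(r+1)}$, which gives a deviation term of order $T^{-r/(2r+2)}$. Theorem 2 allows $a$ of order $T^{1/(2r+1)}$, which gives $T^{-r/(2r+1)}$. Abélès et al (2025) obtain the latter exponent in PAC-Bayesian bounds for stationary processes.

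## 6 Conclusion

We proved the averaged-error bound for non-stationary β-mixing processes by following one bounded potential along the blocks. The single step (6) accounts for dependence, concentration and complexity together. The argument corrects the published constant, implies the corrected theorem for all block sizes, and extends to slower mixing rates.

## A Path-Dependent Error

Nothing above depends on this appendix. Kuznetsov and Mohri (2017) also study the error $\mathcal L_{t+s}(h)=\mathbb E[\ell(h,Z_{t+s})\mid\mathbf Z_1^t]$. Let $\varphi(a)$ be the supremum of $|\mathbb P(A\mid E)-\mathbb P(A)|$ over all $t$, all $A\in\sigma(\mathbf Z_{t+a}^\infty)$ and all $E\in\sigma(\mathbf Z_{-\infty}^t)$ of positive probability.

For each $h$, we have $\mathcal L_{T+s}(h)\le\bar{\mathcal L}_{T+s}(h)+M\varphi(s)$ almost surely. Otherwise, conditioning on the event where this fails would contradict (3). So for countable $H$, our Theorems 1 and 2 hold for $\mathcal L_{T+s}$ with the extra term $M\varphi(s)$.

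This differs from their Theorem 3, which bounds the gap between $\mathcal L_{T+s}(h)$ and the empirical error by
$$\mathbb E[\Delta]+2\mathfrak R^{\rm seq}_{T-s}+M\|\mathbf d\|_2\sqrt{2\log(1/\delta)}+M\frac{s-1}T.\tag{8}$$
Here $\Delta=\frac1T\sum_{t\le T-s}\sup_h|\mathcal L_{t+s}(h)-\mathcal L_{T+s}(h)|$, and $\mathfrak R^{\rm seq}_n$ is the sequential Rademacher complexity of the loss class. The entries of $\mathbf d$ are $d_t=\frac{j_t+1}T+\mathbf 1_{t+j_t<T}\,\varphi(j_t+2)+\varphi(s)$, for any choice of $0\le j_t\le T-t$.

We do not reprove that statement, because it fails for large $s$. Take $s=100$, $T=ks$ and $K=4^k$. Let $X_t$ be uniform on $\{0,1\}^K$, constant on each window $\{is+1,\ldots,(i+1)s\}$, and independent across windows. Let $Y_t=0$, let $H$ consist of the $K$ coordinate maps, and use the zero-one loss.

Then $\varphi(a)=0$ for $a\ge s$, every $\mathcal L_{t+s}(h)$ equals $\frac12$, and $\Delta=0$. The choice $j_t=\min(s,T-t)$ gives $\|\mathbf d\|_2\le(s+1)/\sqrt T$. Any class of $K$ functions bounded by 1 satisfies $\mathfrak R^{\rm seq}_n\le\sqrt{2(\log K)/n}$ (Rakhlin et al, 2010). For fixed $\delta$, the limit superior of (8) as $k\to\infty$ is therefore at most $2\sqrt{2(\log4)/100}<0.34$. However, with probability $1-(1-2^{-k})^{4^k}\to1$, some hypothesis has empirical error $0$, and its gap is $\frac12$.
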